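# Bayesian variable selection in logistic-normal mixture models with weakly separated subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spike and slab posteriors are known to select the correct variables in the high-dimensional logistic-normal mixture model when the treatment effects of the two subgroups stay a fixed distance apart. In this paper the standardized distance $\Delta$ may tend to zero, equal zero, or diverge. We show that the signal strength needed is of order $\sqrt{\log p/n}$ for a prognostic coefficient and $\sqrt{\log p/n}/(\Delta\wedge1)$ for a predictive coefficient, and that no procedure can improve either order. With $O(\log p/\log n)$ active predictive variables, the posterior attains these orders under design conditions that allow the Fisher information to degenerate. This includes cases in which the predictive coefficients have no consistent estimator. Under a stronger design condition, it attains them with up to order $(\Delta\wedge1)\sqrt{n/\log p}$ active variables of either kind, and the prior needs to know neither the sparsity nor the separation.

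**Keywords and phrases:** Bayesian variable selection, mixture models, singular models, subgroup analysis, weak identifiability.

## 1. Introduction

A central task of subgroup analysis is to find the covariates that determine who responds to a treatment. These are called predictive, whereas covariates that act on the response in both arms are called prognostic. Shen and He [17] described both roles by a normal mixture with logistic weights, and Wang [20] studied this model with high-dimensional covariates. Zhang, Narisetty, He and Shen [22] put spike and slab priors on both sets of coefficients and proved that the posterior probability of the true model tends to one. With $s$ active variables among $p$, their Theorem 3.3 requires signals of order at least $\sqrt{s\log p/n}$, a slab variance that depends on $s$, and a parameter space contained in a fixed $\ell_1$ ball around the truth. Zhang and Shen [23] extended the analysis to a variational approximation.

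The proof in [22] rests on a quadratic lower bound, with a fixed constant, for the Kullback–Leibler divergence. Let $\Delta$ be the difference between the two treatment effects in units of the noise level. As $\Delta\to0$, this constant tends to zero, and at $\Delta=0$ the predictive coefficients are not identified. In practice a subgroup effect is often small relative to the noise, and it may be absent. It is therefore of interest to know how small $\Delta$ can be before selection becomes impossible, and whether the posterior works down to that point.

To our knowledge, existing results do not answer these questions. Bayesian selection is well understood in linear regression [3, 14]. For logistic regression, the signal order $\sqrt{\log p/n}$ was reached by Lee, Chae and Martin [12] when $s^3\log p=o(n)$, and by Li and Lu [13] when $s\le\log p$ and $s^2\log p=o(n)$. Both papers use concavity of the log-likelihood and a nondegenerate information matrix. For mixtures, the effect of separation on estimation has been studied in [8, 21] and, with covariate-dependent weights, in [15]. Selection in singular or overspecified models has been studied in fixed dimension [5, 10]. For the present model, Takeishi [18] derived the null distribution of a test of $\Delta=0$ with many predictive covariates, but did not address their selection.

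We make three contributions. Write $D=\Delta\wedge1$.

First, we prove strong selection consistency for arbitrary $\Delta\ge0$, on the unrestricted parameter space. If there are $O(\log p/\log n)$ active predictive variables, then prognostic signals of order $\sqrt{\log p/n}$ and predictive signals of order $\sqrt{\log p/(nD^2)}$ suffice. The number of active prognostic variables may be of order $\sqrt{n\log p}\wedge(n/\log p)$, or of order $n/\log p$ if their slab is not scaled by the noise level. When $\Delta=0$, the posterior selects no predictive variable.

Second, we obtain the same signal orders with many predictive variables, as long as $s^2\log p$ is at most a small multiple of $nD^2$ and the design identifies the logistic index. For $\Delta$ bounded away from zero, the last requirement is not needed. In that case the result removes from [22] the factor $\sqrt s$, the dependence of the prior on $s$, and the $\ell_1$ restriction.

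Third, we prove matching lower bounds, and we show that selection can succeed where estimation cannot. With a binary predictive covariate and $\sqrt{\log p/n}\ll\Delta\ll n^{-1/4}$, the posterior finds the covariate although its coefficient cannot be estimated consistently.

Neither of the two consistency proofs uses a Laplace approximation. The first builds on the classical fact that integrating out location parameters gives the likelihood of the residuals [1, 7]. We combine it with tests that depend on the data only through those residuals. The second applies Prékopa's theorem [16] to a concave modification of the rescaled log-likelihood.

Section 2 describes the model and the prior. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2. Methodology

### 2.1. Structured logistic-normal mixture models

The covariates $z_i\in\mathbb R^{p_1}$ and $x_i\in\mathbb R^{p_2}$ and the treatment indicators $t_i\in\{0,1\}$ are fixed. With $\pi(u)=e^u/(1+e^u)$, the responses are
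$$
y_i=z_i^T\beta+t_i\{\delta_i\alpha_1+(1-\delta_i)\alpha_2\}+\sigma\epsilon_i,\qquad \delta_i\sim\mathrm{Bernoulli}(\pi(x_i^T\gamma)),\qquad \epsilon_i\sim N(0,1),\tag{1}
$$
for $i=1,\dots,n$, where all the $\delta_i$ and $\epsilon_i$ are independent. We write $Z,X,T,Y$ for the corresponding matrices and vectors, $\mathcal T$ and $\mathcal C$ for the treated and control rows, and $p=p_1+p_2$.

A model $I=(I^\beta,I^\gamma)$ is a set of columns of $Z$ and $X$. The first column of $X$ is an intercept. We keep it in every model, because under weak separation it is nearly confounded with the treatment effects.

True values carry the subscript $0$. The true model $I_0$ consists of this intercept and the supports of $\beta_0$ and $\gamma_0$. Put
$$
s_\beta=|I_0^\beta|,\quad s_\gamma=|I_0^\gamma|,\quad s=s_\beta+s_\gamma,\quad \Delta=(\alpha_{10}-\alpha_{20})/\sigma_0\ge0,\quad D=\Delta\wedge1 .
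$$
If $\Delta=0$, we set $\gamma_0=0$.

### 2.2. Variable selection priors

We use the prior family of [22]. Every column other than the intercept of $X$ enters independently with probability $q$, and we put $\lambda=\log\{(1-q)/q\}$. For fixed $a_0,b_0>0$, let $\sigma^2\sim\mathrm{IG}(a_0,b_0)$. Given $I$ and $\sigma$, the active coefficients are independent, with
$$
\beta_l\sim N(0,\sigma^2\tau_\beta^2),\qquad \gamma_l\sim N(0,\tau_\gamma^2),\qquad \alpha_1,\alpha_2\sim N(0,\sigma^2\tau_\alpha^2).
$$
In [22], coefficients drawn from the spike do not enter the likelihood. They integrate out exactly, so we set them to zero. We penalize model size through $q$ rather than through a diverging slab variance, since the likelihood can be nearly flat in $\gamma$.

The map $(\alpha_1,\alpha_2,\gamma)\mapsto(\alpha_2,\alpha_1,-\gamma)$ preserves the prior and the likelihood. Imposing $\alpha_1\ge\alpha_2$ therefore leaves the posterior of $I$ unchanged. We impose it whenever parameters are estimated.

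## 3. Theoretical results

### 3.1. Reparameterization and marginal posterior distribution

Let $v=\log\sigma$, $\alpha=(\alpha_1,\alpha_2)$ and $\theta=(\beta,\gamma,\alpha,v)$. Let $f_\theta$ be the density of $Y$, $f_0=f_{\theta_0}$, and $m_I=\int f_\theta(Y)\,\Pi(d\theta\mid I)$. For a model $I$, we always write
$$
J=I\setminus I_0,\qquad K=I_0\setminus I,\qquad j=|J|,\qquad k=|K|,\qquad U=I^\beta\cap I_0^\beta .
$$
At most $p^r$ models have $j+k=r$, and
$$
\frac{\Pi(I\mid Y)}{\Pi(I_0\mid Y)}=e^{-\lambda(j-k)}\frac{m_I}{m_{I_0}}.\tag{2}
$$

Define $f_\theta^U(y)=\int_{\mathbb R^U}f_\theta(y-Z_Ub)\,db$. Up to a factor free of $\theta$, this is the density of the projection of $Y$ on the orthogonal complement of the columns of $Z_U$. Call an event *$U$-invariant* if it is unchanged by every shift $Y\mapsto Y+Z_Ub$. For such an event $E$,
$$
\mathbb E_0\big[1_E\,f^U_\theta(Y)/f^U_0(Y)\big]=P_\theta(E).\tag{3}
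$$

For local arguments we use the rescaled error
$$
h=(\beta-\beta_0,\ D(\gamma-\gamma_0),\ \alpha-\alpha_0,\ v-v_0).
$$
Let $I^+$ be $I$ together with the coordinates of $\alpha$ and $v$. Let $\mathcal H$ be the set of vectors supported on $I^+$ for some $I\supseteq I_0$ with $|I|\le8s$. Finally, $H^2(\theta,\theta')$ is the sum over $i$ of the squared Hellinger distances between the laws of $y_i$ under $\theta$ and $\theta'$.

### 3.2. Main results

Notation: $\|\cdot\|$ is the Euclidean or operator norm, and $M\ge2$ is a fixed constant. Everything other than $M,a_0,b_0$ may depend on $n$, which tends to infinity. The positive constants $c$ and $C$ depend only on $M,a_0,b_0$ and may change between occurrences.

**Condition 1.** We have $n\le p^M$ and $|\log\sigma_0|\le M$. The entries of $Z$ and $X$ are bounded by $M$, and $|x_i^T\gamma_0|\le M$ for $i\in\mathcal T$.

**Condition 2.** We have $|\mathcal C|\ge n/M$. For $|I|\le8s$, the eigenvalues of $n^{-1}(Z_I,T)^T(Z_I,T)$ and of $n^{-1}X_{\mathcal T,I}^TX_{\mathcal T,I}$ lie in $[1/M,M]$.

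These correspond to the boundedness and eigenvalue assumptions of [22]. The condition on $X$ is stated for the treated rows because the other rows of $X$ do not enter the likelihood.

When $\Delta$ is small, the data carry information mainly about the mean effect $\alpha_2+(\alpha_1-\alpha_2)\pi(x^T\gamma)$. The relevant discrepancy is then
$$
\varrho(\gamma)=\min_{a,b\in\mathbb R}\frac1n\sum_{i\in\mathcal T}\{\pi(x_i^T\gamma_0)-a-b\,\pi(x_i^T\gamma)\}^2 .
$$

**Condition 3.**

(a) For $|I|\le8s$, the eigenvalues of $n^{-1}Z_{\mathcal C,I}^TZ_{\mathcal C,I}$ are at least $1/M$.

(b) If $\gamma$ has at most $8s_\gamma$ nonzero entries, then $\varrho(\gamma)\ge M^{-1}\sum_{l\ge2:\gamma_l=0}\gamma_{0l}^2$.

(c) If $\gamma$ has at most $8s$ nonzero entries, then $\varrho(\gamma)\ge M^{-1}\min\{\|\gamma-\gamma_0\|^2,\|\gamma+\gamma_0\|^2,1\}$.

None of the three parts involves $\Delta$, and each theorem uses only some of them. Part (b) says that the other covariates cannot imitate an omitted predictive covariate. Part (c) says that the mean effect determines $\gamma_0$ up to relabeling. Section 3.3 verifies both for random designs.

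**Condition 4.** The scales $\tau_\beta,\tau_\gamma,\tau_\alpha$ lie in $[1,n^M]$, with $\|\beta_0\|\le M\sigma_0\tau_\beta$ and $\|\alpha_0\|\le M\sigma_0\tau_\alpha$.

Two lemmas underlie the theorems.

**Lemma 3.1.** *Under Conditions 1, 2, 3(a) and 4, with probability tending to one, every model $I$ satisfies*
$$
\frac{m_I}{m_{I_0}}\le n^{C(s_\gamma+k)}R_I,\qquad R_I=\int\Big(\frac{\sigma_0}{\sigma}\Big)^{|U|}\frac{f_\theta^U(Y)}{f_0^U(Y)}\,\Pi(d\theta\mid I).
$$

**Lemma 3.2.** *Assume Conditions 1 and 2. Suppose that $\Delta\ge1/M$, or that $\Delta>0$ and Conditions 3(a) and 3(c) hold. If $\alpha_1\ge\alpha_2$ and $h\in\mathcal H$, then*
$$
H^2(\theta,\theta_0)\ge cn\min\{\|h\|^2,D^2/s\}.
$$

The exponent in Lemma 3.1 involves neither $s_\beta$ nor $\Delta$, and by (3) the quantity $R_I$ can be controlled by tests. Lemma 3.2 shows that $nD^2$ acts as the sample size for $\gamma$. The last condition is on the signals.

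**Condition 5.** We have $|\beta_{0l}|/\sigma_0\ge\sqrt{C_0\lambda/n}$ for $l\in I_0^\beta$, and $D|\gamma_{0l}|\ge\sqrt{C_0\lambda/n}$ for $l\in I_0^\gamma\setminus\{1\}$.

**Theorem 3.3 (arbitrary separation).** *There are positive constants $A,C_0,c_0$, depending only on $M,a_0,b_0$, with the following property. Let $\Delta\ge0$, and assume Conditions 1, 2, 3(a), 3(b), 4 and 5. If*
$$
\lambda\ge AL,\qquad L=\log p+s_\gamma\log n+s_\beta^2/n,\qquad s\lambda\le c_0n,
$$
*then, with probability tending to one,*
$$
\sum_{I\ne I_0}\frac{\Pi(I\mid Y)}{\Pi(I_0\mid Y)}\le e^{-\lambda/4}.\tag{4}
$$
*If the slab of $\beta$ is $N(0,\tau_\beta^2)$ instead, the same holds with $L=\log p+s_\gamma\log n$.*

The sum runs over all models, so (4) remains true under any cap on model size that admits $I_0$. When $L=O(\log p)$, we can take $q$ to be a fixed negative power of $p$, and Condition 5 becomes
$$
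|\beta_{0l}|/\sigma_0\ \gtrsim\ \sqrt{\frac{\log p}{n}},\qquad |\gamma_{0l}|\ \gtrsim\ \sqrt{\frac{\log p}{nD^2}}.\tag{5}
$$
In particular, predictive coefficients of constant size are found as soon as $\Delta$ exceeds a large multiple of $\sqrt{\log p/n}$. If $\Delta=0$, Condition 3(b) holds trivially, and the theorem says that no predictive variable is selected. This behavior was observed by simulation in settings S01 and S02 of [22].

The next theorem removes the term $s_\gamma\log n$.

**Theorem 3.4 (many predictive variables).** *There are positive constants $A,C_0,c_0$, depending only on $M,a_0,b_0$, with the following property. Assume Conditions 1, 2, 4 and 5. If $\Delta<1/M$, assume also Conditions 3(a) and 3(c). If*
$$
\lambda\ge A\log p,\qquad s^2\lambda\le c_0nD^2,
$$
*then the sum in (4) tends to zero in probability. Moreover, for every sequence $M_n\to\infty$,*
$$
\Pi\big(\|h\|>M_n\sqrt{s/n}\ \big|\ Y\big)\xrightarrow{P}0 .
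$$

The single choice $\lambda=A\log p$ thus gives (5) for every sparsity and separation in this range. The posterior contracts at rate $\sqrt{s/(nD^2)}$ for $\gamma$ and $\sqrt{s/n}$ for the other parameters. For fixed $\Delta$, the rate in [22, Theorem 3.4] is $\sqrt{s\log p/n}$.

### 3.3. Optimality and design conditions

**Theorem 3.5.** *(i) Assume Condition 1, $\Delta>0$ and $N=p_2-s_\gamma\ge16$. Consider the $N$ parameters obtained from $\theta_0$ by setting one inactive predictive coefficient to $a\neq0$. If $D^2a^2\le c\log N/n$, then every selection procedure errs with probability at least $1/2$ under one of them. The same holds for prognostic coefficients if $N=p_1-s_\beta\ge16$ and $a^2/\sigma_0^2\le c\log N/n$.*

*(ii) Let $x_{i2}\in\{-1,1\}$ for $i\in\mathcal T$, and let $e_2$ be the second coordinate vector. Let $\theta$ and $\theta'$ share $\beta$ and $\sigma=1$, with*
$$
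\gamma=e_2,\quad \alpha=(\Delta/2,-\Delta/2),\qquad \gamma'=2e_2,\quad \alpha'=\frac{\tanh(1/2)}{\tanh 1}\,\alpha .
$$
*If $n\Delta^4\to0$, then the total variation distance between $P_\theta$ and $P_{\theta'}$ tends to zero.*

By (i), both orders in (5) are optimal whenever $\log(p_1-s_\beta)$ and $\log(p_2-s_\gamma)$ are of order $\log p$. By (ii), no estimator of $\gamma$ is consistent under both $\theta$ and $\theta'$. Yet the predictive signal requirement in (5) holds for both once $n\Delta^2\gg\log p$. The next result shows that Condition 3(b) admits such binary designs.

**Proposition 3.6.** *Let $|\mathcal T|\ge n/M$ and $n\le p^M$. Let the treated rows of $X$ be independent copies of a vector $x$ with $\|x\|_\infty\le M$ and $|x^T\gamma_0|\le M$. Suppose that, given some latent variable $V$, the coordinates $x_2,\dots,x_{p_2}$ are independent with variances at least $1/M$. The following hold with probability tending to one, with a larger constant in place of $M$ in Condition 3.*

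*(i) If $s_\gamma^2\log p\le cn$, then Condition 3(b) holds.*

*(ii) Suppose also that $(x_2,\dots,x_{p_2})$ is centered with covariance norm at most $M$, and that $|\gamma_{02}|\ge1/M$. Suppose that, given $V$, the coordinate $x_2$ puts mass at least $1/M$ on each of four equally spaced points, with spacing at least $1/M$. If $s^2\log p\le cn$, then Condition 3(c) holds.*

The latent variable allows correlated covariates. The four points may depend on $V$, so (ii) also covers an independent, uniformly distributed $x_2$.

## 4. Discussion

For selection, weak separation replaces $n$ by $nD^2$ in the predictive part and leaves the prognostic signal order unchanged. Selection does not require the predictive coefficients to be estimable.

Some questions remain open. Suppose that $s_\gamma\log n\gg\log p$ and Theorem 3.4 does not apply. Theorem 3.3 can still be used, but its signal requirement exceeds the lower bound by the factor $\sqrt{L/\log p}$, and its prior needs an upper bound on $s_\gamma$. We do not know whether this loss is necessary. Condition 3(b) can fail when an active covariate is a function of the others. Finally, we have not optimized the constants or studied the mixing time of the Gibbs sampler.

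## Appendix A: Proof of main results

Sections A.1 to A.6 prove the results of Section 3, and Section A.7 proves three technical lemmas. We take $n$ large, $A\ge1$ and $c_0\le1$. Dividing $Y$ by $\sigma_0$ changes $b_0$ (and $\tau_\beta$, for the unscaled slab) by a bounded factor, so we may assume $\sigma_0=1$.

We use three elementary facts. First, the prior density given $I$ is
$$
c_I\,e^{-|I^\beta|v}\,w(\theta),\qquad c_I=(2\pi\tau_\beta^2)^{-|I^\beta|/2}(2\pi\tau_\gamma^2)^{-|I^\gamma|/2}\tau_\alpha^{-2},\tag{6}
$$
where $w$ does not depend on $I$. Conditions 1 and 2 give $\|\gamma_0\|^2\le M^3$. By Condition 4, we then have $ce^{-C\|\beta-\beta_0\|^2}\le w(\theta)\le C$ whenever $\|\gamma-\gamma_0\|$, $\|\alpha-\alpha_0\|$ and $|v|$ are at most one.

Second, if $\theta$ lies in model $I_0$ and $\|\theta-\theta_0\|_\infty\le n^{-2}$, then
$$
\mathbb E_0|\log(f_\theta/f_0)(Y)|\le \mathrm{KL}(P_0,P_\theta)+2\le C.\tag{7}
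$$
Indeed, the divergence is at most that of the complete data $(y_i,\delta_i)_{i\le n}$, and every linear predictor moves by at most $C/n$.

Third, consider two laws of $y_i$ with component means $\mu_l,\mu_l'$, log-scales $v,v'$ and logistic arguments $\eta,\eta'$. By convexity and the Gaussian formula, their Hellinger distance is at most
$$
C\big(\max_l|\mu_l-\mu_l'|e^{-v'}+|v-v'|+|\eta-\eta'|\big).\tag{8}
$$

We also need two lemmas.

**Lemma A.1.** *Let $\phi:\mathbb R\to[-1,1]$ be nondecreasing, $w_1,\dots,w_N\in\mathbb R^d$ and $0<\varepsilon<1$. Then $\mathbb R^d$ can be partitioned into at most $(4N/\varepsilon)^d$ sets, on each of which every map $u\mapsto\phi(w_i^Tu)$ varies by at most $\varepsilon$.*

**Lemma A.2.** *For independent, centered, symmetric $N\times N$ random matrices $X_i$ with finite second moments, and for $t,B>0$,*
$$
P\Big(\Big\|\sum_iX_i\Big\|\ge t,\ \Big\|\sum_i(X_i^2+\mathbb EX_i^2)\Big\|\le B\Big)\le2Ne^{-t^2/(4B)}.
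$$

### A.1. Proof of Lemma 3.1

Write $Z_0=Z_{I_0}$ and $\bar f_0=f_0^{I_0^\beta}$. Given $Y$, draw $b$ with density $f_0(Y-Z_0b)/\bar f_0(Y)$, and put $Y'=Y-Z_0b$. This resamples $Y$ conditionally on its projection orthogonal to $Z_0$, so $Y'$ has law $P_0$. On the control rows, both $Y-Z\beta_0$ and $Y'-Z\beta_0$ are standard normal. Condition 3(a) therefore gives $\mathbb E\|b\|^2\le4M$.

Independently, draw $\theta^*$ with $\beta^*=\beta_0$ and with its other $s_\gamma+3$ active coordinates uniform on the cube of side $n^{-2}$ centered at the truth. Restrict the integral $m_{I_0}$ to that cube and substitute $\beta=\beta_0+b$. By (6) and Jensen's inequality,
$$
m_{I_0}\ge(2\pi\tau_\beta^2)^{-s_\beta/2}n^{-Cs_\gamma}\bar f_0(Y)\exp\Big\{-\mathbb E\Big[C\|b\|^2+\Big|\log\frac{f_{\theta^*}(Y')}{f_0(Y')}\Big|\ \Big|\ Y\Big]\Big\}.
$$
By (7), the conditional expectation has bounded mean. It is thus at most $\log n$ with probability tending to one, and then
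$$
m_{I_0}\ge(2\pi\tau_\beta^2)^{-s_\beta/2}n^{-Cs_\gamma}\bar f_0(Y).\tag{9}
$$

Since $f_0$ is a mixture of normal densities with identity covariance,
$$
f_0(y+u)+f_0(y-u)\ge2f_0(y)e^{-\|u\|^2/2}.
$$
Take $u=Z_{K^\beta}b'$ and integrate over $b'$, and then integrate along the columns of $Z_U$. By Condition 2,
$$
\bar f_0(y)\ge\{2\pi/(Mn)\}^{|K^\beta|/2}f_0^U(y).\tag{10}
$$

Finally, bounding the prior density of $\beta_U$ by its maximum gives
$$
m_I\le(2\pi\tau_\beta^2)^{-|U|/2}\int\sigma^{-|U|}f_\theta^U(Y)\,\Pi(d\theta\mid I).
$$
Combine this with (9) and (10), using $s_\beta-|U|=|K^\beta|\le k$. For the unscaled slab, the same proof applies and the factor $\sigma^{-|U|}$ is absent. ∎

### A.2. Proof of Lemma 3.2

Define matrices $W_i$ with four rows by
$$
W_ih=(z_i^Th_\beta+t_ih_{\alpha_1},\ z_i^Th_\beta+t_ih_{\alpha_2},\ t_ix_i^Th_\gamma,\ h_v)^T.
$$
By Conditions 1 and 2, every $h\in\mathcal H$ satisfies
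$$
cn\|h\|^2\le\sum_i\|W_ih\|^2\le Cn\|h\|^2,\qquad \max_i\|W_ih\|\le C\sqrt s\,\|h\|.\tag{11}
$$
Shrinking $h$, if necessary, until $C\sqrt s\|h\|\le1$, we obtain
$$
\sum_i\min\{1,\|W_ih\|^2\}\ge cn\min\{\|h\|^2,1/s\}.\tag{12}
$$
Let $d_i$ be the Hellinger distance in row $i$, and $H=H(\theta,\theta_0)$. On control rows, the Gaussian formula gives $d_i^2\ge c\min\{1,\|W_ih\|^2\}$. In particular, $n\min\{1,v^2\}\le CH^2$.

**Case 1: $\Delta\ge1/M$.** We use a trigonometric version of the interpolation argument for mixtures in [21]. Consider a treated row, and suppose first that $v=0$. Let $G$ and $G_0$ be the mixing distributions, with atoms $\mu_1\ge\mu_2$ and $\mu_{10}>\mu_{20}$. Their characteristic functions differ by at most $Cd_i$ on $[-3,3]$. Hence
$$
\Big|\int P\,d(G-G_0)\Big|\le Cd_i
$$
whenever $P(\mu)$ is a product of at most three factors $\sin\{\omega(\mu-a)\}$ with $0<\omega\le1$.

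Choose the factors with $a=\mu_1,\mu_2,\mu_{20}$, each with $\omega=1/(1\vee|\mu_{10}-a|)$. Then exchange the roles of the two true atoms. This gives
$$
(1\wedge|\mu_{l0}-\mu_1|)(1\wedge|\mu_{l0}-\mu_2|)\le Cd_i,\qquad l=1,2.
$$
If $d_i$ is below a small constant, each true atom lies within $D/4$ of a fitted atom. The ordering matches $\mu_l$ with $\mu_{l0}$. The other factor is then at least $3D/4$, so $|\mu_l-\mu_{l0}|\le Cd_i$.

The single factor $\sin\{(\mu-\mu_{20})/(1\vee\Delta)\}$ now shows that the weights differ by at most $Cd_i$. By Condition 1, so do their logits. Thus $d_i\ge c\min\{1,\|W_ih\|\}$.

For general $v$, (8) gives $d_i+C\min\{1,|v|\}\ge c\min\{1,\|W_ih\|\}$. Square, sum over the rows, and apply (12).

**Case 2: $\Delta<1/M$.** Put $\varepsilon=H/\sqrt n$. We may assume that $\varepsilon\sqrt s/D$ is below a small constant, since otherwise the claim is immediate. The argument for (12), applied to the control rows with Condition 3(a), gives $\|\beta-\beta_0\|+|v|\le C\varepsilon$. By (8), resetting $\beta=\beta_0$ and $v=0$ changes $H$ by at most $C\sqrt n\,\varepsilon$.

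For $0<\omega\le1$, put $A_l=e^{\mathrm i\omega\alpha_l}$ and $A_{l0}=e^{\mathrm i\omega\alpha_{l0}}$. Put also $\pi_i=\pi(x_i^T\gamma)$ and $\pi_{i0}=\pi(x_i^T\gamma_0)$. Comparing characteristic functions gives
$$
\sum_{i\in\mathcal T}\big|A_2-A_{20}+(A_1-A_2)\pi_i-(A_{10}-A_{20})\pi_{i0}\big|^2\le Cn\varepsilon^2.\tag{13}
$$
Take $\omega=1$, so that $|A_{10}-A_{20}|\ge D/2$. Dividing by $A_{10}-A_{20}$ and taking real parts gives $\varrho(\gamma)\le C\varepsilon^2/D^2$. By Condition 3(c), $\|\gamma-\gamma_0\|\le C\varepsilon/D$, after relabeling the components of $\theta$ if necessary.

Since $|A_{10}-A_{20}|\le D$, we may now replace $\pi_{i0}$ by $\pi_i$ in (13):
$$
\sum_{i\in\mathcal T}|(A_2-A_{20})(1-\pi_i)+(A_1-A_{10})\pi_i|^2\le Cn\varepsilon^2 .
$$
Condition 3(c), applied to a vector whose only nonzero entry is a large intercept, shows that the empirical variance of the $\pi_{i0}$ is at least $c$. As $\varepsilon/D$ is small, the same holds for the $\pi_i$. Hence $|A_l-A_{l0}|\le C\varepsilon$ for all $0<\omega\le1$, and so $|\alpha_l-\alpha_{l0}|\le C\varepsilon<\Delta/2$.

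This forces $\alpha_1>\alpha_2$, so no relabeling took place. We conclude that $\|h\|\le C\varepsilon$. ∎

### A.3. Proof of Theorem 3.3

For each $I\ne I_0$, we construct a $U$-invariant event $E_I$ such that
$$
P_0(E_I^c)\le Cp^{-3(j+k)},\qquad \int\sigma^{-|U|}P_\theta(E_I)\,\Pi(d\theta\mid I)\le e^{C(j+k)L-2k\lambda1\{j<3k\}}.\tag{14}
$$
This suffices. By (3), the integral equals $\mathbb E_0[1_{E_I}R_I]$. By Markov's inequality and a union bound, with probability $1-O(p^{-2})$ every $R_I$ is at most $p^{3(j+k)}$ times the last expression in (14). Also,
$$
j-k+2k1\{j<3k\}\ge(j+k)/2.
$$
By (2) and Lemma 3.1, the posterior ratio of $I$ is then at most $e^{-(j+k)(\lambda/2-CL)}$. Summing over $I$ gives (4) for large $A$.

**Large models: $j>3s$.** Here $j\ge3k$, and we let $E_I$ be the whole space. The integral in (14) equals $b_0^{-|U|/2}\Gamma(a_0+|U|/2)/\Gamma(a_0)$, which is at most $p^{Cs}\le p^{Cj}$.

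**A test for the scale when $j\le3s$.** Let $B=I^\beta\cup I_0^\beta$, so that $|B|\le4s$. Regress the control responses on $Z_{\mathcal C,B}$. Let $\hat\beta$ be the least squares estimator and $\hat\sigma^2$ the residual mean square, which has $\nu\ge n/(2M)$ degrees of freedom. Under $\theta_0$, and under every $\theta$ in model $I$, the error $\hat\beta-\beta$ is centered normal with covariance norm at most $M\sigma^2/n$, and $\hat\sigma^2/\sigma^2\sim\chi_\nu^2/\nu$. Put
$$
E^{(1)}=\{|\hat\sigma^2-1|\le u\},\qquad u=\sqrt{24(j+k)\log p/\nu}.
$$
This event is $U$-invariant. Choose $c_0$ so small that $96s\lambda/\nu\le1/4$, which implies $u\le1/2$. The standard bound
$$
P(|\chi^2_\nu/\nu-1|\ge t)\le2e^{-\nu t^2/8},\qquad 0<t<1,
$$
shows that $E^{(1)}$ fails with $P_0$-probability at most $2p^{-3(j+k)}$.

On $E^{(1)}$ we have $\sigma^{-2}\le(\hat\sigma^2/\sigma^2)/(1-u)$. Moreover, $\mathbb E(\chi_\nu^2/\nu)^m=\prod_{l<m}(1+2l/\nu)\le e^{m^2/\nu}$ for integers $m\ge0$. By the Cauchy–Schwarz inequality, every $E\subseteq E^{(1)}$ satisfies
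$$
\sigma^{-|U|}P_\theta(E)\le e^{s_\beta u+s_\beta^2/(2\nu)}P_\theta(E)^{1/2}\le e^{C(j+k)L}P_\theta(E)^{1/2}.\tag{15}
$$
This is the only use of the term $s_\beta^2/n$ in $L$. For the unscaled slab, the factor $\sigma^{-|U|}$ is absent and that term is not needed.

**Over-fitted models: $3k\le j\le3s$.** Take $E_I=E^{(1)}$. Then (15) gives (14).

**Under-fitted models: $j<3k$.** Put $\bar u=\sqrt{96k\lambda/\nu}$, so that $u\le\bar u\le1/2$. If $|\sigma^2-1|>4\bar u$, then $E^{(1)}$ forces $|\hat\sigma^2/\sigma^2-1|\ge\bar u$. In that case $P_\theta(E^{(1)})\le2e^{-12k\lambda}$.

Let $\Theta_I$ be the set of parameters in model $I$ with $|\sigma^2-1|\le4\bar u$. These have $\sigma\le2$. It remains to find a $U$-invariant event $E^{(2)}$ with
$$
1-P_0(E^{(2)})\le e^{-12k\lambda},\qquad \sup_{\theta\in\Theta_I}P_\theta(E^{(2)})\le e^{-12k\lambda}.\tag{16}
$$
By (15), the event $E_I=E^{(1)}\cap E^{(2)}$ will then satisfy (14).

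*Suppose that $|K^\beta|\ge k/2$.* Let $b=\beta_{0,K^\beta}$, so that $n\|b\|^2\ge C_0k\lambda/2$, and take
$$
E^{(2)}=\{b^T\hat\beta_{K^\beta}\ge\|b\|^2/2\}.
$$
Shifts along $Z_U$ change only $\hat\beta_U$, so the event is $U$-invariant. The statistic is normal with variance at most $4M\|b\|^2/n$. Its mean is $\|b\|^2$ under $\theta_0$ and zero on $\Theta_I$. Thus (16) holds for large $C_0$.

*Suppose that $|K^\gamma|>k/2$.* Then $D>0$, and $|I^\gamma|\le7s_\gamma$ because $j<3k<6s_\gamma$. For $i\in\mathcal T$, the residuals $r_i=y_i-z_{iB}^T\hat\beta$ are unchanged by shifts along $Z_U$. They have the form
$$
r_i=\delta_i\alpha_1+(1-\delta_i)\alpha_2+\zeta_i,\qquad \zeta\sim N(0,\sigma^2(\mathrm{Id}+\Sigma)),
$$
where $\zeta$ is independent of the $\delta_i$, and $\Sigma=Z_{\mathcal T,B}(Z_{\mathcal C,B}^TZ_{\mathcal C,B})^{-1}Z_{\mathcal T,B}^T$ has norm at most $M^2$.

With $\omega=1/(1\vee\Delta)$, define
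$$
g_i=e^{\omega^2\Sigma_{ii}/2}\sin\{\omega(r_i-\alpha_{20})\}.
$$
A direct calculation gives $\mathbb E_\theta g_i=e^{-\omega^2(\sigma^2-1)\Sigma_{ii}/2}\,\bar g_i(\theta)$, where
$$
\bar g_i(\theta)=e^{-\omega^2\sigma^2/2}\big[\pi(x_i^T\gamma)\sin\{\omega(\alpha_1-\alpha_{20})\}+\{1-\pi(x_i^T\gamma)\}\sin\{\omega(\alpha_2-\alpha_{20})\}\big].
$$
Thus $\bar g_i(\theta)=a+b\,\pi(x_i^T\gamma)$ with $|a|\le1$ and $|b|\le2$, however large $\alpha$ and $\gamma$ are.

Under the truth, the mean of $g$ is the vector $\bar g_0$ with entries $e^{-\omega^2/2}\sin(D)\,\pi(x_i^T\gamma_0)$, and $e^{-\omega^2/2}\sin D\ge D/2$. For $\theta\in\Theta_I$, Conditions 3(b) and 5 and the bound on $|\sigma^2-1|$ give
$$
\|\bar g(\theta)-\bar g_0\|^2\ge\frac{nD^2\varrho(\gamma)}4\ge\frac{C_0k\lambda}{8M},\qquad \|\mathbb E_\theta g-\bar g(\theta)\|^2\le Cn\bar u^2\le Ck\lambda.\tag{17}
$$

For every unit vector $e$ and every $\theta\in\Theta_I\cup\{\theta_0\}$,
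$$
P_\theta\{e^T(g-\mathbb E_\theta g)\ge t\}\le \exp(-ct^2),\qquad t>0.\tag{18}
$$
To see this, condition on the $\delta_i$. Then $e^Tg$ is a $C$-Lipschitz function of a standard normal vector. Its conditional mean is a sum of independent terms bounded by $C|e_i|$. Multiplying the Gaussian and Hoeffding bounds on the moment generating function proves (18).

By Lemma A.1 and a grid on $(a,b)$, the set $\{\bar g(\theta):\theta\in\Theta_I\}$ contains a Euclidean $1$-net $\mathcal N$ with $\log|\mathcal N|\le Cs_\gamma\log n\le C\lambda$. Take
$$
E^{(2)}=\big\{(g-\bar g_0)^T(\bar g-\bar g_0)<\|\bar g-\bar g_0\|^2/2\ \text{ for all }\bar g\in\mathcal N\big\}.
$$
By (17) and (18), this event fails under $P_0$ with probability at most $|\mathcal N|e^{-cC_0k\lambda}$.

For $\theta\in\Theta_I$, choose $\bar g\in\mathcal N$ within distance one of $\bar g(\theta)$. For large $C_0$, (17) gives $\|\mathbb E_\theta g-\bar g\|\le\|\bar g-\bar g_0\|/4$. Then (18) gives $P_\theta(E^{(2)})\le e^{-cC_0k\lambda}$. Both bounds in (16) follow for large $C_0$. ∎

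### A.4. Proof of Theorem 3.4

Restrict the prior to $\alpha_1\ge\alpha_2$. The assumptions give
$$
s\sqrt{\log p}\le\sqrt{c_0n}\,D,\qquad D^{-2}\le n.\tag{19}
$$

**Step 1: localization.** By (6), (7) and Jensen's inequality on a cube of side $n^{-2}$, we have $m_{I_0}/f_0(Y)\ge n^{-Cs}$ with probability tending to one. For large $A$, $\Pi(I_0)\ge e^{-s\lambda}/2$, and so
$$
\int (f_\theta/f_0)(Y)\,d\Pi\ge e^{-2s\lambda}.\tag{20}
$$

Let $\mathcal S$ be the set on which $|I|\le7s$, $|v|\le n$, and all entries of $(\beta/\sigma,\alpha/\sigma,\gamma)$ are bounded by $n^{M+1}$. For large $A$ and small $c_0$,
$$
\Pi(\mathcal S^c)\le(pe^{-\lambda})^{7s}+Ce^{-cn}\le e^{-3s\lambda}.
$$
By (8), a grid of mesh $n^{-C}$ in these coordinates divides $\mathcal S$ into at most $p^{Cs}$ cells of $H$-diameter at most one.

We use the following fact about independent observations [6, Lemma 2]. For every $\theta_1$, there is a test of $\theta_0$ against $\{\theta:H(\theta,\theta_1)\le H(\theta_1,\theta_0)/18\}$ whose two error probabilities are at most $e^{-cH^2(\theta_1,\theta_0)}$. Apply it to each cell that meets $\{H^2(\theta,\theta_0)\ge C's\lambda\}$, where $C'$ is a large constant. The maximum $\phi$ of these tests satisfies $\mathbb E_0\phi\to0$ and
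$$
\mathbb E_0\Big[(1-\phi)\int_{\mathcal S^c\cup\{H^2\ge C's\lambda\}}(f_\theta/f_0)(Y)\,d\Pi\Big]\le2e^{-3s\lambda}.
$$
Put $r=C_1\sqrt{s\lambda/n}$, where $C_1$ is a large constant. For small $c_0$ we have $r^2<D^2/s$. Then (20) and Lemma 3.2 give
$$
\Pi(|I|\le7s,\ \|h\|\le r\mid Y)\xrightarrow{P}1.\tag{21}
$$

**Step 2: derivatives and concentration.** Write $\log(f_\theta/f_0)(Y)=\ell(h)=\sum_i\ell_i(W_ih)$. In $\ell_i(\xi)$, the two component means are shifted by $\xi_1$ and $\xi_2$, the logistic argument $t_ix_i^T\gamma_0$ is shifted by $\xi_3/D$, and $v=\xi_4$. The next lemma separates a large but centered term from the rest of the third derivative.

**Lemma A.3.** *Let $G_i=(1+|\epsilon_i|)^{10}$. On $\|\xi\|\le D$ we can write $\ell_i=\ell_i^*+\epsilon_i\psi_i$, where $\psi_i$ is nonrandom and*
$$
\|\nabla^l\psi_i\|\le CD^{1-l}\ \ (l=1,2,3),\qquad \|\nabla\ell_i^*\|+\|\nabla^2\ell_i^*\|\le CG_i,\qquad \|\nabla^3\ell_i^*\|\le CG_i/D.
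$$

Put $S=\nabla\ell(0)$, $F=\mathbb E_0SS^T=-\mathbb E_0\nabla^2\ell(0)$ and $\Xi=\nabla^2\ell(0)+F$. On these objects, and on $\Gamma$ and $e$ below, a subscript $0$ denotes the block of coordinates $I_0^+$. For unit vectors $u\in\mathcal H$,
$$
cn\le u^TFu\le Cn.\tag{22}
$$
The upper bound follows from Lemma A.3 and (11). For the lower bound, apply Lemma 3.2 to $h=tu$, use $H^2\le\mathrm{KL}=t^2u^TFu/2+O(t^3)$, and let $t\to0$.

By Chebyshev's inequality, $\sum_iG_i^4\le Cn$ with probability tending to one. Lemma A.2 then bounds all entries of $\sum_i(G_i^2-\mathbb EG_i^2)W_i^TW_i$ and of $D\Xi$ by $C\sqrt{n\log p}$. With (11) and (19), this gives the first two of the bounds
$$
\sum_iG_i^2\|W_iu\|^2\le Cn\|u\|^2\ \ (u\in\mathcal H),\qquad \max_{l,m}|\Xi_{lm}|\le\frac{C\sqrt{n\log p}}D,\qquad \|\Xi_{00}\|\le\frac{C\sqrt{ns\log p}}D.\tag{23}
$$
For the third, the square of the $i$th summand of $\Xi_{00}$ is dominated by $CsD^{-2}G_i^2(W_i^TW_i)_{00}$. So Lemma A.2 applies with $B=Csn/D^2$. In the same way, for any nonrandom family of at most $p^C$ vectors $u\in\mathcal H$,
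$$
|u^TS|\le C\|u\|\sqrt{n\log p}.\tag{24}
$$

Let $h^{(1)}=F_{00}^{-1}S_0$, extended by zeros. By (22), suitable choices of $u$ in (24) give
$$
\|h^{(1)}\|_\infty\le C\sqrt{\frac{\log p}n},\qquad \max_i\|W_ih^{(1)}\|\le C\sqrt{\frac{s\log p}n},\qquad \|S\|_\infty+\|S-Fh^{(1)}\|_\infty\le C\sqrt{n\log p}.\tag{25}
$$
All these bounds hold with probability tending to one, and we work on that event.

**Step 3: a concave modification.** Fix a smooth function $\chi$ on $\mathbb R^4$ that equals one on the unit ball and vanishes outside the ball of radius two. Let $0<c_1\le1/4$. For a function $\varphi$, let $\tilde\varphi(\xi)$ be its second-order Taylor remainder at zero, multiplied by $\chi(\xi/(c_1D))$. If $\|\nabla^3\varphi\|\le B$ on $\|\xi\|\le D$, the product rule gives
$$
\|\nabla\tilde\varphi(\xi)\|\le CB\|\xi\|^2,\qquad\|\nabla^2\tilde\varphi(\xi)\|\le CBc_1D,\qquad\|\nabla^3\tilde\varphi(\xi)\|\le CB\tag{26}
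$$
on all of $\mathbb R^4$, with $C$ free of $c_1$. Define
$$
\rho(h)=\sum_i\{\tilde\ell_i^*(W_ih)+\epsilon_i\tilde\psi_i(W_ih)\},\qquad \Lambda(h)=S^Th-s_\beta h_v-\tfrac12h^T(F-\Xi)h+\rho(h).
$$
For small $c_0$, (11) gives $\Lambda(h)=\ell(h)-s_\beta h_v$ whenever $h\in\mathcal H$ and $\|h\|\le r$.

For $h,u\in\mathcal H$ with $\|u\|\le1$, consider the nonrandom vectors $a\in\mathbb R^n$ with entries
$$
a_i=\nabla\tilde\psi_i(W_ih)^TW_iu\qquad\text{or}\qquad a_i=(W_iu)^T\nabla^2\tilde\psi_i(W_ih)W_iu.
$$
They are $n^C$-Lipschitz functions of $u$ and of the coordinates of the $W_ih$ clipped to $[-1,1]$. By Lemma A.1 and a grid on $u$, they have an $n^{-1/2}$-net of size $p^{Cs}$. A Gaussian union bound and $\|\epsilon\|\le2\sqrt n$ show that, with probability tending to one, they all satisfy
$$
|\epsilon^Ta|\le C\sqrt{s\log p}\,\|a\|+C.
$$
Put $Q(h)=(\sum_i\|W_ih\|^4)^{1/2}$. By (11) and (26), $\|a\|\le C\sqrt s\,Q(h)/D^2$ for the first type of vector, and $\|a\|\le C\sqrt{sn}/D$ for the second. The terms $\tilde\ell_i^*$ are bounded by (23), (26) and the Cauchy–Schwarz inequality. Using (19), we obtain
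$$
|u^T\nabla\rho(h)|\le C\sqrt n\,Q(h)/D+C,\qquad |u^T\nabla^2\rho(h)u|\le C(c_1+\sqrt{c_0})n+C.\tag{27}
$$
Also, $|u^T\Xi u|\le C\sqrt{c_0}\,n$ by (19) and (23). Choose $c_1$ small, and then $c_0$. By (22), there is a constant $\kappa>0$ such that
$$
\kappa n\|u\|^2\le-u^T\nabla^2\Lambda(h)u\le Cn\|u\|^2\qquad(h,u\in\mathcal H).\tag{28}
$$

**Step 4: the true model.** Let $\mu$ be the probability measure on $\mathbb R^{I_0^+}$ with density $e^\Lambda/N_0$. Put $\bar h=\int h\,d\mu$ and $\Gamma=\int\nabla\Lambda\,d\mu\in\mathbb R^{p+3}$. Integration by parts gives $\Gamma_0=0$ and $\int h^T\nabla\Lambda\,d\mu=-(s+3)$. Integrating the inequality $h^T\{\nabla\Lambda(h)-\nabla\Lambda(0)\}\le-\kappa n\|h\|^2$ therefore yields
$$
\int\|h\|^2d\mu\le C\Big(\frac sn+\frac{\|S_0\|^2}{n^2}\Big)\le\frac{Cs\log p}n.\tag{29}
$$
In particular, $\bar h$ and $h^{(2)}=\bar h-h^{(1)}$ have norm at most $C\sqrt{s\log p/n}$.

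By (28) and the Brascamp–Lieb inequality [2], $\mathrm{Var}_\mu(\varphi)\le(\kappa n)^{-1}\int\|\nabla\varphi\|^2d\mu$. Applying this to centered linear functions and to their squares gives $\int\|W_i(h-\bar h)\|^4d\mu\le Cs^2/n^2$. Since $Q^{1/2}$ is a seminorm, (11) and (25) give
$$
\sqrt n\int Q\,d\mu\le C\big(s\log p+n\sqrt s\,\|h^{(2)}\|^2\big).
$$

Put $e=\Gamma-S+F\bar h$. This vector is the sum of $\Xi\bar h$, $\int\nabla\rho\,d\mu$, and the entry $-s_\beta$ in coordinate $v$. By (23) and (27),
$$
\|e_0\|+\|e\|_\infty\le\frac CD\big(s\log p+n\sqrt s\,\|h^{(2)}\|^2\big)\le\frac{Cs\log p}D+C\sqrt{c_0}\,n\|h^{(2)}\|.
$$
The identity $\Gamma_0=0$ says that $h^{(2)}=F_{00}^{-1}e_0$. For small $c_0$ the last term can thus be absorbed, and
$$
\|h^{(2)}\|\le Cs\log p/(nD)\le C\sqrt{\log p/n}.
$$
Since $\Gamma=(S-Fh^{(1)})-Fh^{(2)}+e$, (22) and (25) now give
$$
\|\bar h\|_\infty\le C\sqrt{\log p/n},\qquad\|\Gamma\|_\infty\le C\sqrt{n\log p}.\tag{30}
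$$

**Step 5: the other models.** Let $I\ne I_0$ with $|I|\le7s$. Let $\Phi(a,b)$ be the logarithm of the integral of $e^\Lambda$ over the coordinates $(I\cap I_0)^+$, with $h_K=a$, $h_J=b$ and all remaining coordinates zero. Marginals of log-concave functions are log-concave [16]. By (28), the function $\Phi(a,b)+\kappa n(\|a\|^2+\|b\|^2)/2$ is therefore concave. For every $a'$,
$$
\Phi(a,b)\le\Phi(a',0)+\nabla_a\Phi(a',0)^T(a-a')+\nabla_b\Phi(a',0)^Tb-\frac{\kappa n}2(\|a-a'\|^2+\|b\|^2).
$$

Average over $a'$ with the marginal law of $h_K$ under $\mu$, whose density is $e^{\Phi(a',0)}/N_0$. This density is at most $(Cn)^{k/2}$, because the upper bound in (28) gives that bound for each conditional density of $h_K$. The second term on the right averages to $k$, by integration by parts. The third averages to $\Gamma_J^Tb$. Hence
$$
e^{\Phi(a,b)}\le N_0(Cn)^{k/2}\exp\Big\{\Gamma_J^Tb-\frac{\kappa n}2(\|a-\bar h_K\|^2+\|b\|^2)\Big\}.
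$$
Model $I$ corresponds to $a=-(\beta_0,D\gamma_0)_K$. For large $C_0$, Condition 5 and (30) give $\kappa n\|a-\bar h_K\|^2/2\ge2k\lambda$. Integrating over $b$ and using (30) again,
$$
\int e^{\Phi(a,b)}db\le N_0\,p^{C(j+k)}e^{-2k\lambda}.\tag{31}
$$

**Step 6: conclusion.** For small $c_0$ we have $r<D/2$. The ball $\|h\|\le r$ then lies in $\{\alpha_1>\alpha_2\}$, and $c\le w\le C$ on it. By (6), the unnormalized posterior density of $h$ in model $I$ on this ball is
$$
e^{-\lambda|I|}\,c_I\,D^{-|I^\gamma|}\,e^{(s_\beta-|I^\beta|)v}\,w(\theta)\,e^{\Lambda(h)}.
$$
By (29), $\mu(\|h\|\le r)\ge1/2$ if $C_1$ is large. With (19), (31) and Condition 4, we obtain
$$
\frac{\Pi(I,\ \|h\|\le r\mid Y)}{\Pi(I_0\mid Y)}\le p^{C(j+k)}e^{-\lambda(j+k)}.
$$
For large $A$, the sum over $I\ne I_0$ with $|I|\le7s$ tends to zero. Together with (21), this gives $\Pi(I_0\mid Y)\to1$ in probability, which is equivalent to the first claim.

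On the ball in model $I_0$, the posterior is at most $C\mu$. Since $\mathbb E_0\|S_0\|^2\le Csn$, the first bound in (29) is $O_P(s/n)$. Markov's inequality and (21) give the second claim. ∎

### A.5. Proof of Theorem 3.5

(i) Let $\varphi_1,\varphi_2$ be the true component densities in a treated row. The perturbation changes the weight by at most $M|a|/4$. By Condition 1, the $\chi^2$ divergence of the perturbed law from the true one is at most
$$
Ca^2\int\frac{(\varphi_1-\varphi_2)^2}{\varphi_1+\varphi_2}\le Ca^2\int(\sqrt{\varphi_1}-\sqrt{\varphi_2})^2\le Ca^2D^2 .
$$
Each perturbed law of $Y$ therefore has Kullback–Leibler divergence at most $Cna^2D^2$ from $P_0$. For a prognostic perturbation, revealing the $\delta_i$ gives the bound $nM^2a^2/2$.

In both cases the divergence is at most $(\log N)/4$ for small $c$. The $N$ supports are distinct. By Fano's inequality, the average error probability is at least $1-\{(\log N)/4+\log2\}/\log N\ge1/2$.

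(ii) In a treated row, the effect $\delta_i\alpha_1+(1-\delta_i)\alpha_2$ has mean $x_{i2}\Delta\tanh(1/2)/2$ under both parameters. Under either parameter, let $\zeta,\zeta'$ be independent copies of the centered effect. They are bounded by $\Delta\le1$.

The $\chi^2$ divergence of the law of $y_i$ from the unit-variance normal law with the same mean is $\mathbb Ee^{\zeta\zeta'}-1\le\Delta^4$. Here we used $e^x\le1+x+x^2$ for $|x|\le1$. By the triangle inequality, $H^2(\theta,\theta')\le4n\Delta^4\to0$, and the total variation distance is at most $H(\theta,\theta')$. ∎

### A.6. Proof of Proposition 3.6

We use the small-ball method [11]. Consider the events
$$
\{x:|\pi(x^T\gamma_0)-a-b\,\pi(x^T\gamma)|\ge t\},\tag{32}
$$
where $\gamma$ has a given support of size $m$. Each is a union of two sets computed from the inputs $x$ and $\pi(x^T\gamma_0)$ by a network with one sigmoid unit, one threshold unit and $O(m)$ weights. A sigmoid network with $W$ weights and $N$ units has VC dimension $O(W^2N^2)$ [9]. These events therefore have VC dimension $O(m^2)$.

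Apply the VC inequality and a union bound over the $p^m$ supports. If $m^2\log p/n$ is small enough, then with probability tending to one all empirical frequencies of the events (32) are within any prescribed positive constant of their probabilities. It thus suffices to show that (32) has probability at least $c$ when $t^2$ is a constant multiple of the required lower bound on $\varrho(\gamma)$.

Given $V$, the Paley–Zygmund inequality shows that, for every real $u$ and every vector $w$,
$$
P\Big(\Big|u+\sum_{l\ge2}w_l\{x_l-\mathbb E(x_l\mid V)\}\Big|\ge c(|u|+\|w\|)\ \Big|\ V\Big)\ge c.\tag{33}
$$

(i) Let $O=\{l\ge2:\gamma_l=0\}$. Condition on $V$ and on the coordinates outside $O$. Then $a+b\,\pi(x^T\gamma)$ is a constant. Clip it to $[\pi(-M),\pi(M)]$ and call the result $\pi(u)$. The difference in (32) is at least $\pi'(M)|x^T\gamma_0-u|$. By (33), it is at least $c\|\gamma_{0,O}\|$ with probability at least $c$.

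(ii) Replacing $(a,b,\gamma)$ by $(a+b,-b,-\gamma)$ if necessary, assume $\gamma_2\gamma_{02}\ge0$. Condition on $V$ and on all coordinates except $x_2$. At the four points, indexed by $l=0,1,2,3$, we have $x^T\gamma=\eta+gl$ and $x^T\gamma_0=\eta_0+g_0l$. Here $|\eta_0|\le M$, $M^{-2}\le|g_0|\le M$ and $gg_0\ge0$.

If the values $f_l=a+b\,\pi(\eta+gl)$ are not all equal, they satisfy
$$
\frac{(f_2-f_0)(f_3-f_1)}{(f_1-f_0)(f_3-f_2)}=2+2\cosh g,\qquad\frac{f_1-f_0}{f_2-f_1}=\cosh g+\tanh(\eta/2)\sinh g.
$$
The true values obey the same identities, and their increments are bounded away from zero. Near the true values, the identities determine $(g,\eta)$ as a Lipschitz function of $(f_0,\dots,f_3)$. With $w=\gamma-\gamma_0$, it follows that
$$
\max_l|f_l-\pi(\eta_0+g_0l)|\ge c\min\{1,|g-g_0|+|\eta-\eta_0|\}\ge c\min\Big\{1,|w_2|+\Big|w_1+\sum_{l\ge3}w_lx_l\Big|\Big\}.
$$
By Chebyshev's inequality, $|\sum_{l\ge3}w_l\mathbb E(x_l\mid V)|^2\le2M\sum_{l\ge3}w_l^2$ with probability at least $1/2$. By (33), the right side above is then at least $c\min\{1,\|w\|\}$ with probability at least $c$. Finally, $x_2$ falls on the maximizing point with conditional probability at least $1/M$. ∎

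### A.7. Proofs of Lemmas A.1 to A.3

*Proof of Lemma A.1.* The sets $\{u:\phi(w_i^Tu)\ge l\varepsilon\}$, for integers $|l|\le1/\varepsilon$, are at most $3N/\varepsilon$ half-spaces, possibly trivial ones. Any $N'$ half-spaces divide $\mathbb R^d$ into at most $(N'+1)^d$ cells. ∎

*Proof of Lemma A.2.* This is a matrix form of a self-normalized bound of Delyon [4]. For all real $x$, we have $e^{x-x^2}\le1+x+x^2$. Put $B_i=aX_i-a^2X_i^2$. Operator monotonicity of the logarithm gives $\log\mathbb Ee^{B_i}\preceq a^2\mathbb EX_i^2$.

For a fixed symmetric matrix $G$, $\mathbb E\operatorname{tr}e^{G+B_i}\le\operatorname{tr}\exp(G+\log\mathbb Ee^{B_i})$ [19, Corollary 3.3]. Applying this successively gives
$$
\mathbb E\operatorname{tr}\exp\Big\{a\sum_iX_i-a^2\sum_i(X_i^2+\mathbb EX_i^2)\Big\}\le N.
$$
Use Markov's inequality with $a=\pm t/(2B)$. ∎

*Proof of Lemma A.3.* Up to a constant, the log-density of $y_i$ is $\log(e^{A_1}+e^{A_2})$, where
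$$
A_m=\log\pi_m(\eta)-v-r_m^2/2,\qquad r_m=e^{-v}(y_i-\mu_m),\qquad \pi_1=\pi,\quad\pi_2=1-\pi.
$$
Let $w_m=e^{A_m}/(e^{A_1}+e^{A_2})$. For bounded $\eta$ and $v$, the derivatives of $A_m$ in $(\mu_1,\mu_2,\eta,v)$ of orders one to five are at most $C(1+r_m^2)$. By the chain rule and Hölder's inequality, a derivative of order $l\le5$ of the log-density is at most $C\sum_mw_m(1+r_m^2)^l$.

Let $r_*$ be the residual for the component that generated $y_i$. On $\|\xi\|\le D$ we have $|r_*|\le C(1+|\epsilon_i|)$. Since $w_m\le\min\{1,Ce^{(r_*^2-r_m^2)/2}\}$, all these derivatives are at most $CG_i$, uniformly in $\Delta$. For $\Delta\ge1$, this proves the lemma with $\psi_i=0$.

For $\Delta<1$, put $u=t_i\Delta\delta_i-\xi_2$ and $d=t_i\Delta+\xi_1-\xi_2$. Then $y_i-\mu_2=\epsilon_i+u$ and $y_i-\mu_1=\epsilon_i+u-d$. Regard the log-density as a function $\Psi(\vartheta,\eta)$ of $\vartheta=(u,d,v)$ and $\eta$. We have $\|\vartheta\|\le CD$, and the derivative bounds above hold on bounded sets of $(\vartheta,\eta)$.

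The value $\Psi(0,\eta)$ does not depend on $\eta$, and
$$
\nabla_\vartheta\Psi(0,\eta)=(-\epsilon_i,\ \epsilon_i\pi(\eta),\ \epsilon_i^2-1).
$$
Take $\psi_i=d\,\pi(\eta)$. It is nonrandom, and it satisfies the stated bounds because $|d|\le3D$ and $\partial_{\xi_3}=D^{-1}\partial_\eta$.

At $\vartheta=0$, neither $\Psi-\epsilon_i\psi_i$ nor its $\vartheta$-gradient depends on $\eta$. Consider a derivative of this function of order $a$ in $\vartheta$ and order $b\ge1$ in $\eta$, with $a+b\le3$. By Taylor's theorem in $\vartheta$, it is at most $CG_iD^{2-a}$. In the coordinates $\xi$, this bound becomes $CG_iD^{2-a-b}$. Derivatives with $b=0$ are at most $CG_i$. These are the stated bounds on $\ell_i^*$. ∎

## References

[1] Berger, J. O., Pericchi, L. R. and Varshavsky, J. A. (1998). Bayes factors and marginal distributions in invariant situations. *Sankhyā A* **60** 307–321.

[2] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* **22** 366–389.

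[3] Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *The Annals of Statistics* **43** 1986–2018.

[4] Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability* **14** 752–779.

[5] Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. *Journal of the Royal Statistical Society, Series B* **79** 323–380.

[6] Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics* **35** 192–223.

[7] Harville, D. A. (1974). Bayesian inference for variance components using only error contrasts. *Biometrika* **61** 383–385.

[8] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics* **46** 2844–2870.

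[9] Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences* **54** 169–176.

[10] Khalili, A., Liu, P., Nguyen, H. and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

[11] Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices* **2015** 12991–13008.

[12] Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

[13] Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

[14] Narisetty, N. N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. *The Annals of Statistics* **42** 789–817.

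[15] Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602.

[16] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* **34** 335–343.

[17] Shen, J. and He, X. (2015). Inference for subgroup analysis with a structured logistic-normal mixture model. *Journal of the American Statistical Association* **110** 303–312.

[18] Takeishi, S. (2025). A shrinkage likelihood ratio test for high-dimensional subgroup analysis with a logistic-normal mixture model. arXiv:2307.10272.

[19] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

[20] Wang, Y. (2016). Logistic-normal mixtures with heterogeneous components and high dimensional covariates. PhD thesis, University of Michigan.

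[21] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics* **48** 1981–2007.

[22] Zhang, R., Narisetty, N. N., He, X. and Shen, J. (2025). Bayesian variable selection on structured logistic-normal mixture models for subgroup analysis. *Electronic Journal of Statistics* **19** 2876–2922.

[23] Zhang, R. and Shen, J. Variational Bayes for high-dimensional structured mixture model. *Statistica Sinica*, to appear. doi:10.5705/ss.202025.0226.
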